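# Limits of the Discrepancy Method for Approximate Knowledge Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

De Colnet and Mengel showed that functions with exponentially small discrepancy on all balanced rectangles need d-DNNFs of size $2^{\Omega(n)}$ to be approximated, under the uniform distribution, with any constant error below $1/2$. They asked what happens for non-deterministic DNNFs, whose rectangles may share false positives. We show that the implication then becomes false. For every $\varepsilon>0$ we construct bilinear forms of discrepancy $2^{-\Omega(\varepsilon n)}$ that have strong $\varepsilon$-approximations by DNNFs of size $O(n/\varepsilon^2)$.

We also determine where the implication breaks. For DNNFs with at most a constant number $k$ of certificates per model, exponentially small discrepancy forces exponential size when the error is below $1/(2k)$, and is compatible with linear size when it is above. Our construction further gives approximations of size $2^{O(1/\varepsilon)}n$ for all quadratic forms on planar graphs, where d-DNNFs may need size $2^{\Omega(\sqrt n)}$. Finally, for every error below $1/2$, we give other explicit bilinear forms that need size $2^{\Omega(n)}$ for every constant $k$.

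## 1 Introduction

Knowledge compilation compares representations of Boolean functions by their size and by the queries they support [Darwiche and Marquis, 2002]. Two central languages are circuits in decomposable negation normal form (DNNF) and their deterministic variant (d-DNNF). Models of a d-DNNF can be counted exactly in polynomial time. For DNNFs there is a fully polynomial randomized approximation scheme [Meel and de Colnet, 2024]. So when the compiled function is itself only an approximation, both languages are reasonable targets, and one would like to know what determinism costs.

De Colnet and Mengel [2020] formalized *weak* approximation, which bounds the probability of an error, and *strong* approximation, which bounds it relative to the probability of a model. Building on [Bollig et al., 2002], they proved that certain bilinear forms need d-DNNFs of size $2^{\Omega(n)}$ for every weak error below $1/2$ under the uniform distribution. The argument needs one property of these forms, namely exponentially small *discrepancy*: every balanced rectangle contains almost as many non-models as models. A d-DNNF decomposes into disjoint rectangles, so the false positives of these rectangles add up. The rectangles of a DNNF may overlap, and their false positives could all lie in one small set. The paper ends by asking whether this obstacle can be avoided.

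We show that no argument based on small discrepancy alone can avoid it. For every $\varepsilon>0$ there are explicit bilinear forms of discrepancy $2^{-\Omega(\varepsilon n)}$ that are strongly $\varepsilon$-approximated, under the uniform distribution, by a disjunction of $O(1/\varepsilon)$ OBDDs of width $O(1/\varepsilon)$. Thus a DNNF of linear size can be correct on 99% of the inputs of a function for which a d-DNNF needs size $2^{\Omega(n)}$ to be correct on 51%. Our forms differ from the particular ones chosen by de Colnet and Mengel, but their argument applies to both.

Our second result measures how much non-determinism the discrepancy method tolerates. A DNNF is *$k$-ambiguous* if it accepts every model through at most $k$ certificates. For constant $k$, the method gives exponential bounds for all errors below $1/(2k)$, and for every larger error there is a counterexample of linear size. The bound $1/2$ for d-DNNFs is the case $k=1$.

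The construction also gives positive results for natural classes. Every quadratic form on a planar graph has, under every distribution, a weak $\varepsilon$-approximation of size $2^{O(1/\varepsilon)}n$. Threshold functions with planar pairwise interactions and polynomially bounded integer weights have weak approximations of quasi-polynomial size for fixed $\varepsilon$.

Finally, we prove a lower bound that passes the $1/(2k)$ threshold by using more than discrepancy. For every error below $1/2$, bilinear forms of sufficiently good expanders need size $2^{\Omega(n)}$ for every constant ambiguity, and size $2^{n^{1-o(1)}}$ for ambiguity $o(\log^2 n)$.

The closest earlier result is due to Sauerhoff [2003]. He gave a disjunction of two small OBDDs that needs exponentially many disjoint rectangles for any constant error below $1/4$. His function separates DNNF from d-DNNF [Bova et al., 2016], and such a separation is now known even for DNFs [Mengel and Vinall-Smeeth, 2026]. These functions have small exact DNNFs and hence large discrepancy, whereas ours are hard for exact DNNFs too. Kominers and Thaler recently proved an $\Omega(\sqrt n)$ Arthur–Merlin communication lower bound for inner product; see the account in [Wunderlich, 2026]. That bound concerns overlapping rectangles with one common partition, while our construction uses several partitions.

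The device by which we concentrate false positives is the Hamming code strategy for Ebert's hat game [Lenstra and Seroussi, 2002]. Blais and Tan [2013] used related covering arguments to approximate parity by DNFs that are narrower than exact ones, though still of exponential size. We apply the strategy to classes of edges in a graph, as in the method of Baker [1994]. In this setting, being allowed to ignore a single class reduces the size from exponential to linear.

**Outline of the paper.** Section 2 fixes notation and states three lemmas that are proved in the appendix. Section 3 contains the main construction, and Section 4 the threshold $1/(2k)$. Planar graphs are treated in Section 5 and the lower bound for expanders in Section 6. Section 7 lists some remaining questions.

## 2 Preliminaries

We consider Boolean functions over a set $X$ of $n\ge2$ variables. We write $f\le g$ if every model of $f$ is a model of $g$, and $[P]$ for the truth value of $P$. Probabilities and expectations refer to the uniform distribution $\mathcal U$ unless another one is named. Logarithms are in base 2. Classes of functions are infinite, and asymptotic lower bounds are for sufficiently large $n$.

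**Approximations.** Following [de Colnet and Mengel, 2020], $\tilde f$ is a *weak $\varepsilon$-approximation* of $f$ w.r.t. a distribution $\mathcal D$ if $\Pr_{\mathcal D}[\tilde f\ne f]\le\varepsilon$. It is a *strong $\varepsilon$-approximation* if $\Pr_{\mathcal D}[\tilde f\ne f]\le\varepsilon\Pr_{\mathcal D}[f=1]$. We denote the uniform probabilities of true and false positives by
$$\mathrm{TP}=\Pr[\tilde f=1,\ f=1],\qquad \mathrm{FP}=\Pr[\tilde f=1,\ f=0].$$

**DNNF and ambiguity.** A *DNNF* is a circuit with binary AND- and OR-gates, whose inputs are literals or constants, in which the two subcircuits below any AND-gate share no variable. Its *size* is its number of gates. It is a *d-DNNF* if no assignment satisfies both inputs of an OR-gate. An OBDD of width $w$ translates into a d-DNNF of size $O(wn)$.

The *certificates* of a gate are trees rooted at that gate, defined inductively. A literal or the constant 1 is its own only certificate, and the constant 0 has none. A certificate of an AND-gate combines one certificate of each input. A certificate of an OR-gate consists of a choice of an input and a certificate of that input.

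Let $N_D(\mathbf x)$ be the number of certificates of the output of $D$ all of whose literals are true under $\mathbf x$. Then $D$ accepts $\mathbf x$ if and only if $N_D(\mathbf x)\geq1$. We call $D$ *$k$-ambiguous* if $N_D\le k$ everywhere. A d-DNNF is 1-ambiguous, so a disjunction of $k$ d-DNNFs is $k$-ambiguous.

**Rectangles and discrepancy.** Given a partition of $X$, a *box* is a conjunction of Boolean functions, one over each part. It is an *$h$-box* if all parts have size at most $h$. A *rectangle* is a box with two parts. The rectangle and its partition are *balanced* if both parts have size at least $n/3$. The next lemma is a counting version of the decomposition in [Bova et al., 2016].

**Lemma 1.** *Let $g$ be computed by a $k$-ambiguous DNNF of size $s$. Then $g$ is a disjunction of*

*a) at most $7ns$ balanced rectangles, and also of*

*b) at most $(7ns)^{3n/h}$ $h$-boxes, for any real $1\le h\le n$.*

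*In both cases, every assignment satisfies at most $k$ of the disjuncts.*

For Boolean functions $f$ and $r$ let
$$\mathrm{Disc}(f,r)=\big|\Pr[r=1,f=1]-\Pr[r=1,f=0]\big|.$$
The *discrepancy* $\mathrm{Disc}(f)$ is the maximum of $\mathrm{Disc}(f,r)$ over all balanced rectangles $r$, with arbitrary partitions. Taking $r=1$ shows that $|\Pr[f=1]-1/2|\le\mathrm{Disc}(f)/2$.

**Quadratic forms.** For a simple graph $G$ with vertex set $X$ let
$$f_G(\mathbf x)=\sum_{uv\in E(G)}x_ux_v \pmod 2 .$$
If $G$ is bipartite, this is a bilinear form. If $G$ has an edge, then $\Pr[f_G=1]\ge1/4$, since fixing all variables other than its two ends leaves a nonzero function. Let $\mathrm{cut}(G)$ be the least number of edges cut by a balanced partition. We use a standard consequence of Lindsey's lemma; see [Jukna, 2012] for background.

**Lemma 2.** *Let $G$ have maximum degree at most $\Delta$, and let $S,T\subseteq X$ be disjoint sets joined by $q$ edges. Suppose that $r$ becomes a rectangle with partition $(S,T)$ under every assignment to the other variables. Then $\mathrm{Disc}(f_G,r)\le2^{-q/(4\Delta^2)}$. In particular, $\mathrm{Disc}(f_G)\le2^{-\mathrm{cut}(G)/(4\Delta^2)}$.*

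We also need the usual dynamic programming over tree decompositions.

**Lemma 3.** *Let $G$ have treewidth at most $w$, where $w\geq1$. Let $A$ be a finite abelian group, let $B\subseteq A$, and let $\varphi_{uv}:\{0,1\}^2\to A$ be given for every edge $uv$. Then $[\sum_{uv}\varphi_{uv}(x_u,x_v)\in B]$ has a d-DNNF of size $2^{O(w)}|A|^2n$.*

## 3 Small DNNFs for Strong Approximations

This section proves our main result.

**Theorem 1.** *Let $0<\varepsilon\le1$. There is an explicit class of bilinear forms in which every $f$ on $n$ variables has the following properties.*

*a) $\mathrm{Disc}(f)\le2^{-\Omega(\varepsilon n)}$, with an absolute implied constant.*

*b) Every DNNF computing $f$ has size $2^{\Omega(\varepsilon n)}$. For each fixed $\delta<1/2$, so has every d-DNNF computing a weak $\delta$-approximation of $f$ w.r.t. $\mathcal U$.*

*c) For every distribution $\mathcal D$, the function $f$ has a weak $\varepsilon$-approximation $\tilde f\ge f$ w.r.t. $\mathcal D$ that is a disjunction of $O(1/\varepsilon)$ OBDDs of width $O(1/\varepsilon)$. In particular, $\tilde f$ has a DNNF of size $O(n/\varepsilon^2)$. For $\mathcal D=\mathcal U$, it is a strong $\varepsilon$-approximation.*

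**What discrepancy implies.** We first record what the argument of de Colnet and Mengel gives when rectangles overlap.

**Lemma 4.** *If a $k$-ambiguous DNNF of size $s$ computes $\tilde f$, then for every $f$,*
$$\mathrm{TP}\le k\cdot\mathrm{FP}+7ns\,\mathrm{Disc}(f).$$
*If $\tilde f$ is a weak $\varepsilon$-approximation of $f$ w.r.t. $\mathcal U$, then*
$$s\ge\frac{1/2-k\varepsilon}{8n\,\mathrm{Disc}(f)}.$$

*Proof.* Let $r_1,\dots,r_M$ be the rectangles from Lemma 1a. Then
$$\mathrm{TP}\le\sum_i\Pr[r_i=1,f=1]\le\sum_i\Pr[r_i=1,f=0]+M\,\mathrm{Disc}(f).$$
The last sum counts only false positives, each at most $k$ times. This gives the first inequality. For the second, the error probability is $(\Pr[f=1]-\mathrm{TP})+\mathrm{FP}$, so
$$k\varepsilon\ge\Pr[f=1]-\mathrm{TP}+k\cdot\mathrm{FP}\ge\tfrac12-8ns\,\mathrm{Disc}(f).\qquad\square$$

So a small and accurate DNNF for a function of small discrepancy must accept its few false positives many times over. We now build such circuits.

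**Sharing false positives.** The construction needs the following structure.

**Definition 1.** A *$(K,w)$-splitting* of a graph is a partition of its edges into $K$ classes, possibly empty, such that deleting any one class leaves a graph of treewidth at most $w$.

Ignoring a class of edges may leave almost no information about the parity $f_G$. Nevertheless, circuits that each ignore one class can approximate $f_G$ together.

**Lemma 5.** *Let $G$ have a $(K,w)$-splitting with $K=2^t$ and $w\geq1$. Let $1\le k\le K$ and let $\mathcal D$ be any distribution. There is a function $\tilde f\ge f_G$ with*
$$\Pr_{\mathcal D}[\tilde f\ne f_G]\le\frac{\lceil K/k\rceil}{K}\,\Pr_{\mathcal D}[f_G=0]$$
*that is computed by a disjunction of $k$ d-DNNFs of total size $2^{O(w)}K^3n$.*

*Proof.* Write $f=f_G$. Name the classes by the vectors of $\mathbb F_2^t$, and let $\lambda(uv)$ be the class of the edge $uv$. Define the *syndrome*
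$$\tau(\mathbf x)=\sum_{uv\in E(G)}x_ux_v\,\lambda(uv)\ \in\mathbb F_2^t .$$
For every $a\in\mathbb F_2^t$ we have
$$\tau(\mathbf x)+f(\mathbf x)\,a=\sum_{uv\in E(G)}x_ux_v\,(\lambda(uv)+a).\tag{1}$$
The edges of class $a$ have coefficient zero in (1), so this is a sum over a graph of treewidth at most $w$. For $b,c\in\mathbb F_2^t$ put
$$g_{b,c}=[\,\tau+f\cdot(b+c)=c\,].$$
By (1) with $a=b+c$ and Lemma 3, $g_{b,c}$ has a d-DNNF of size $2^{O(w)}K^2n$. Distinguishing the two values of $f$ gives
$$g_{b,c}^{-1}(1)=\{f=1,\ \tau=b\}\ \cup\ \{f=0,\ \tau=c\}.\tag{2}$$
Thus $b$ selects the true positives of $g_{b,c}$, and $c$ independently selects its false positives.

Let $\ell=\lceil K/k\rceil$. Let $c_1,\dots,c_\ell$ be $\ell$ distinct vectors $c$ with the smallest values of $\Pr_{\mathcal D}[f=0,\tau=c]$. Write each vector of $\mathbb F_2^t$ exactly once into an array $(b_{ij})$ with $k$ rows and $\ell$ columns, leaving the remaining cells empty. Define
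$$\tilde f=\bigvee_{i=1}^k\ \bigvee_{j}\ g_{b_{ij},\,c_j},\tag{3}$$
where $j$ ranges over the nonempty cells of row $i$.

Within a row, the vectors $b_{ij}$ are distinct and so are the vectors $c_j$. By (2), the inner disjunction is therefore deterministic, and each row gives a d-DNNF. There are $K$ disjuncts in total, which gives the size bound.

Every syndrome occurs in the array, so $\tilde f\ge f$ by (2). Every false positive has one of the syndromes $c_1,\dots,c_\ell$. By the choice of these vectors, the false positives have probability at most $(\ell/K)\Pr_{\mathcal D}[f=0]$. $\square$

For $k=K$ the approximation is simply $f\vee[\tau=c_1]$. Its $K$ disjuncts partition the models of $f$, and all of them have exactly the same false positives.

**Subdivided expanders.** It remains to find graphs that have a splitting of small width but no small balanced cut. There are a constant $\alpha>0$ and an explicit infinite family of 3-regular graphs $\Gamma$ in which every set $S$ of at most half the vertices is left by at least $\alpha|S|$ edges [Hoory et al., 2006].

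Let $K\ge2$ be a power of two. Obtain $\Gamma_K$ from $\Gamma$ by replacing every edge with a path of $K$ edges, which we call a *link*. The graph $\Gamma_K$ has maximum degree 3, and it is bipartite because $K$ is even.

**Lemma 6.** *Let $G=\Gamma_K$ have $n$ vertices.*

*a) $\mathrm{Disc}(f_G)\le2^{-\Omega(n/K)}$, with an absolute implied constant.*

*b) $G$ has a $(K,1)$-splitting for which every function $g_{b,c}$ has an OBDD of width $4K$. Hence the circuit of Lemma 5 can be taken of size $O(K^2n)$.*

*Proof.* a) Let $(X_1,X_2)$ be a balanced partition that cuts $q$ edges. Name the parts so that $S=X_1\cap V(\Gamma)$ contains at most half of $V(\Gamma)$. At least $\alpha|S|$ links have their ends in different parts. Each of them contains a cut edge, so $|S|\le q/\alpha$.

Every vertex of $X_1$ lies on a link that has an end in $S$ or contains a cut edge. There are at most $3|S|+q$ such links, each with $K+1$ vertices. Therefore
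$$n/3\le|X_1|\le(K+1)(3/\alpha+1)\,q .$$
So $\mathrm{cut}(G)=\Omega(n/K)$, and Lemma 2 applies.

b) On every link, put one edge into each class. After any class is deleted, each component consists of a vertex of $\Gamma$ with at most three paths attached. The OBDD reads the components one after another. In each, it reads the central vertex first and then the paths, moving outwards. To evaluate (1) it stores the partial sum, the value of the central vertex and the last value read. This takes $4K$ states. $\square$

*Proof of Theorem 1.* Let $K$ be the least power of two with $K\ge3/\varepsilon$, and take the forms $f_{\Gamma_K}$. Part a) is Lemma 6a.

For part b), a DNNF computing $f$ has $\mathrm{FP}=0$ and $\mathrm{TP}\ge1/4$. The first inequality of Lemma 4 then gives $s\ge1/(28n\,\mathrm{Disc}(f))$, whatever the ambiguity. The bound for d-DNNFs is the second inequality with $k=1$.

For part c), apply Lemmas 5 and 6b with $k=K$. The error is at most $(\varepsilon/3)\Pr_{\mathcal D}[f=0]$. For $\mathcal D=\mathcal U$ this is at most $\varepsilon\Pr[f=1]$, since $\Pr[f=1]\geq1/4$. $\square$

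## 4 The Error Threshold for Bounded Ambiguity

Lemma 4 says nothing once $\varepsilon\ge1/(2k)$. This constant cannot be improved for any $k$.

**Theorem 2.** *Fix an integer $k\ge1$ and $\varepsilon\geq0$. Consider weak $\varepsilon$-approximations w.r.t. $\mathcal U$ computed by $k$-ambiguous DNNFs.*

*a) If $\varepsilon<1/(2k)$, then every class of functions of discrepancy $2^{-\Omega(n)}$ requires size $2^{\Omega(n)}$.*

*b) If $\varepsilon>1/(2k)$, then size $O(n)$ suffices for some explicit class of bilinear forms of discrepancy $2^{-\Omega(n)}$. The circuits are disjunctions of $k$ d-DNNFs.*

*Proof.* Part a) follows from Lemma 4. For b), fix a power of two $K\ge\max(k,2)$ with $\frac12(\frac1k+\frac1K)<\varepsilon$, and let $f=f_{\Gamma_K}$. By Lemma 6a, $\mathrm{Disc}(f)=2^{-\Omega(n)}$. Lemmas 5 and 6b give a disjunction of $k$ d-DNNFs of size $O(n)$ with error at most
$$\Big(\frac1k+\frac1K\Big)\cdot\frac{1+\mathrm{Disc}(f)}2 .$$
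This is below $\varepsilon$ for all but finitely many of the forms, and we discard the exceptions. $\square$

Since the thresholds are distinct, each additional unit of ambiguity can save an exponential factor.

**Corollary 1.** *Fix $k\ge1$ and let $\eta=1/(6k(k+1))$. There is a class of functions with $(k+1)$-ambiguous DNNFs of size $O(n)$ for which every $k$-ambiguous DNNF computing a weak $\eta$-approximation w.r.t. $\mathcal U$ has size $2^{\Omega(n)}$.*

*Proof.* Take the approximations $\tilde f$ from Theorem 2b for ambiguity $k+1$ and error $\frac1{2(k+1)}+\eta$. A weak $\eta$-approximation of $\tilde f$ approximates $f$ with error at most $\frac1{2(k+1)}+2\eta=\frac1{2k}-\eta$. Now apply Theorem 2a. $\square$

## 5 Small DNNFs for Planar Graphs

Baker's layering gives a splitting of every planar graph. More generally, we use the following result.

**Theorem 3** [Demaine et al., 2005]**.** *For every graph $H$ there is a constant $c_H$ such that, for all $K\ge2$, every $H$-minor-free graph has a $(K,c_HK)$-splitting.*

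In this section $H$ is fixed, and implied constants may depend on it. Planar graphs are covered by taking for $H$ the complete graph on five vertices.

**Theorem 4.** *Let $G$ be $H$-minor-free, let $0<\varepsilon\le1$, and let $\mathcal D$ be any distribution. Then $f_G$ has a weak $\varepsilon$-approximation w.r.t. $\mathcal D$ with a DNNF of size $2^{O(1/\varepsilon)}n$. For $\mathcal D=\mathcal U$ the approximation is strong.*

*In contrast, if $G$ is the $\sqrt n\times\sqrt n$ grid and $\delta<1/2$ is fixed, then every d-DNNF computing a weak $\delta$-approximation of $f_G$ w.r.t. $\mathcal U$ has size $2^{\Omega(\sqrt n)}$.*

*Proof.* We may assume that $G$ has an edge. Let $K$ be the least power of two with $K\ge3/\varepsilon$, and apply Theorem 3 and Lemma 5 with $k=K$. The error is bounded as in Theorem 1c.

Now consider a balanced partition of the grid. If both parts contain a full row, then every column contains a cut edge. Otherwise some part contains no full row. That part meets at least $\sqrt n/3$ rows, and each of them contains a cut edge. So $\mathrm{cut}(G)\ge\sqrt n/3$, and Lemmas 2 and 4 give the lower bound. $\square$

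**Threshold functions.** De Colnet and Mengel also asked for further graphical models that can be compiled approximately. For Bayesian network classifiers of treewidth $w$, there are approximating OBDDs, under the network's own distribution, whose size is polynomial in $n^w$, the precision of the parameters and $1/\varepsilon$ [Chubarian et al., 2025]. Planar graphs can have treewidth of order $\sqrt n$. A variant of our construction handles them when the score is a sum of pairwise terms with small integer weights.

**Theorem 5.** *Let $G$ be $H$-minor-free and let $F(\mathbf x)=\sum_{uv\in E(G)}\varphi_{uv}(x_u,x_v)$. Assume that the $\varphi_{uv}$ are integer-valued and that $\sum_{uv}\max|\varphi_{uv}|\le W$, where $W\ge2$ is an integer. For every $0<\varepsilon\le1/2$ and every distribution $\mathcal D$, the function $[F>0]$ has a weak $\varepsilon$-approximation w.r.t. $\mathcal D$ with a DNNF of size $2^{O((\varepsilon^{-1}\log W)^6)}n$.*

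*Proof.* Let $J=\lfloor\log W\rfloor+1$, and let $t$ be the least integer with $J(7/8)^t\le\varepsilon$. Since $(8/7)^6>2$, we have $K:=2^t=O((J/\varepsilon)^6)$. Take a $(K,c_HK)$-splitting and name its classes by $\{0,1\}^t$. For $1\le i\le t$, let $F_i^0$ and $F_i^1$ be the sums over the edges whose class has $i$-th bit 0 and 1, respectively. Then $F=F_i^0+F_i^1$.

For $1\le i\le t$ and $0\le j<J$ put
$$y_{ij}=\lfloor F_i^0/2^j\rfloor,\qquad z_{ij}=\lfloor -F_i^1/2^j\rfloor .$$
Choose independent uniformly random subsets $R_{ij}$ of $\{-W,\dots,W+2\}$, and define
$$P^0_{ij}=[y_{ij}\in R_{ij}],\qquad P^1_{ij}=[\{z_{ij}+1,\,z_{ij}+2\}\not\subseteq R_{ij}],$$
$$\tilde f=\bigvee_{j}\bigwedge_{i}\,(P^0_{ij}\vee P^1_{ij}).$$

If $F(\mathbf x)>0$, then $2^j\le F(\mathbf x)<2^{j+1}$ for some $j<J$. For this $j$ and all $i$ we have $y_{ij}-z_{ij}\in\{1,2\}$, so $P^0_{ij}\vee P^1_{ij}$ holds. Hence $\tilde f(\mathbf x)=1$.

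If $F(\mathbf x)\le0$, then $y_{ij}\le z_{ij}$ for all $i,j$. Each clause then tests three distinct integers and fails with probability $1/8$, independently of the other clauses. So $\mathbf x$ is accepted with probability at most $J(7/8)^t\le\varepsilon$. By averaging, some choice of the sets has error at most $\varepsilon$ under $\mathcal D$.

Fix such a choice. By distributivity,
$$\tilde f=\bigvee_j\ \bigvee_{a\in\{0,1\}^t}\ \bigwedge_i P_{ij}^{1-a_i}.$$
The term indexed by $(j,a)$ depends only on the vector $(F_i^{1-a_i})_{i\le t}$, to which no edge of class $a$ contributes. This vector is determined by its residue in $\mathbb Z_{2W+1}^t$. By Lemma 3, the term has a d-DNNF of size $2^{O(K)}(2W+1)^{2t}n$. There are $JK$ terms, and the bound follows. $\square$

## 6 Large DNNFs of Bounded Ambiguity

By Theorem 2, a lower bound for errors above $1/(2k)$ must use more than small discrepancy. Subdivided expanders can be broken into small pieces by deleting a $1/K$ fraction of their edges. We show that graphs without such a weakness remain hard for all circuits of small ambiguity. The main step is the following lemma, whose proof closes the section.

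**Lemma 7.** *Let $G$ have $m\geq1$ edges and maximum degree at most $\Delta$. Let $1\le L\le n$, and suppose that every partition of $X$ into parts of size at most $n/L$ cuts at least $\beta m$ edges. Let $0<\eta<1$ and $d=\lceil\sqrt k\,\log(2/\eta)\rceil$. If a $k$-ambiguous DNNF of size $s$ computes $\tilde f$ with*
$$\Pr[\tilde f\ne f_G]\le\beta\Pr[f_G=1]-3\eta,$$
*then*
$$\log(7ns)\ge\frac{\eta\,m}{20\,L\,d\,36^d\,\Delta^2}.$$

The error allowed in Lemma 7 does not depend on $k$. We can therefore cover the full range of errors known for d-DNNFs.

**Theorem 6.** *For every $0\le\varepsilon<1/2$ there are a constant $C$ and an explicit class of bilinear forms with the following property. For every $k\ge1$, every $k$-ambiguous DNNF computing a weak $\varepsilon$-approximation w.r.t. $\mathcal U$ of a form on $n$ variables has size at least*
$$\frac1{7n}\,2^{\,n/C^{\sqrt k}} .$$
*This is $2^{\Omega(n)}$ for constant $k$, and $2^{n^{1-o(1)}}$ for $k=o(\log^2n)$.*

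*Proof.* For infinitely many $\Delta$ there are explicit infinite families of bipartite $\Delta$-regular graphs whose second largest eigenvalue is at most $2\sqrt\Delta$ [Lubotzky et al., 1988]. In such a graph, the number $e(Y)$ of edges inside a set $Y$ of size at most $n/L$ satisfies
$$2e(Y)\le\frac{\Delta|Y|^2}n+2\sqrt\Delta\,|Y|\le\Big(\frac1L+\frac2{\sqrt\Delta}\Big)\Delta|Y| .$$
Summing over the parts of a partition shows that we may take $\beta=1-1/L-2/\sqrt\Delta$ in Lemma 7.

Fix $\Delta$, $L$ and $\eta$ with $\beta/2-3\eta>\varepsilon$. Lemma 2, applied to the two sides of the graph and $r=1$, gives $\Pr[f_G=1]\to1/2$. So Lemma 7 applies to all sufficiently large graphs of the family, independently of $k$. Since $m=\Delta n/2$ and $d=O(\sqrt k)$, the theorem follows. $\square$

The lemma also shows that the factor $\varepsilon$ in the exponent of Theorem 1a is necessary for graphs of bounded degree and circuits of bounded ambiguity.

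**Corollary 2.** *Fix $k$, $\Delta$, $\gamma>0$ and $0\le\varepsilon<\gamma/\Delta$. If $G$ has maximum degree at most $\Delta$ and $\mathrm{Disc}(f_G)\le2^{-\gamma n}$, then every $k$-ambiguous DNNF computing a weak $\varepsilon$-approximation of $f_G$ w.r.t. $\mathcal U$ has size $2^{\Omega(n)}$.*

*Proof.* Take a balanced partition cutting $\mathrm{cut}(G)$ edges, and set one end of every cut edge to 0. Then $f_G$ becomes a sum of two functions, one on each part. Restricting each function to its more frequent value gives a balanced rectangle of probability at least $2^{-\mathrm{cut}(G)-2}$ on which $f_G$ is constant. Hence $m\ge\mathrm{cut}(G)\ge\gamma n-2$.

Every partition into parts of size at most $2n/3$ can be coarsened to a balanced one: take a part of size at least $n/3$ if there is one, and otherwise merge parts until that size is first reached. So we may use $L=3/2$ and $\beta=\mathrm{cut}(G)/m$. As $m\le\Delta n/2$ and $\Pr[f_G=1]\to1/2$, we have $\beta\Pr[f_G=1]\ge\gamma/\Delta-o(1)$. Apply Lemma 7 with a sufficiently small constant $\eta$. $\square$

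We turn to Lemma 7. The idea is to pick a random edge and keep only the boxes whose partitions cut it. On average, their union contains a $\beta$ fraction of the true positives and is nearly uncorrelated with $f_G$. To handle the union we use approximate inclusion–exclusion [Linial and Nisan, 1990]. To handle intersections of boxes we use a random coloring of the kind familiar from read-$k$ branching programs [Borodin et al., 1993].

**Claim 1.** *There is a polynomial $p(y)=\sum_{j=1}^d a_j(y/k)^j$ with $\sum_j|a_j|\le9^d$ such that $|p(y)-1|\le\eta$ for $1\le y\le k$.*

*Proof.* Let $T_d$ be the Chebyshev polynomial of degree $d$ and put
$$p(y)=1-\frac{T_d(1+1/k-y/k)}{T_d(1+1/k)} .$$
Then $p(0)=0$. For $1\le y\le k$ the numerator has absolute value at most 1, while
$$T_d(1+1/k)\ge\tfrac12\big(1+1/\sqrt k\big)^d\ge\tfrac12\,2^{d/\sqrt k}\ge1/\eta .$$
By the recurrence $T_{d+1}(z)=2zT_d(z)-T_{d-1}(z)$, the absolute values of the coefficients of $T_d$ sum to at most $3^d$. Substituting $1+1/k-y/k$ and expanding in powers of $y/k$ multiplies this bound by at most $3^d$. $\square$

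**Claim 2.** *Let $r$ be a conjunction of $j$ boxes. If $q$ edges are cut by all $j$ partitions, then $\mathrm{Disc}(f_G,r)\le2^{-q/(4^{j+1}\Delta^2)}$.*

*Proof.* Color every part of each of the $j$ partitions red or blue, independently and uniformly. Let $S$ be the set of vertices all of whose $j$ parts are red, and $T$ the set of those all of whose parts are blue. Each of the $q$ edges joins $S$ and $T$ with probability at least $4^{-j}$. Fix a coloring in which at least $q4^{-j}$ of them do.

No part meets both $S$ and $T$. So $r$ becomes a rectangle with partition $(S,T)$ whenever the other variables are fixed, and Lemma 2 applies. $\square$

*Proof of Lemma 7.* Write $f=f_G$ and $\chi=2f-1\in\{-1,1\}$. Since $\beta\le1$,
$$\Pr[\tilde f\ne f]=(\Pr[f=1]-\mathrm{TP})+\mathrm{FP}\ge\beta\Pr[f=1]-(\beta\,\mathrm{TP}-\mathrm{FP}).$$
The hypothesis therefore gives
$$\beta\,\mathrm{TP}-\mathrm{FP}\ge3\eta.\tag{4}$$

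Let $r_1,\dots,r_M$ be the $(n/L)$-boxes from Lemma 1b, so that $M\le(7ns)^{3L}$. Let $E_i$ be the set of edges cut by the partition of $r_i$. For an edge $e$ put
$$N_e=\sum_{i:\,e\in E_i}r_i,\qquad u_e=[N_e\ge1].$$
Then $N_e$ takes values in $\{0,\dots,k\}$ and $u_e\le\tilde f$.

Choose $e$ uniformly at random, independently of $\mathbf x$. Every true positive satisfies some $r_i$, and $|E_i|\ge\beta m$, so it satisfies $u_e$ with probability at least $\beta$. Every non-model of $f$ that satisfies $u_e$ is a false positive of $\tilde f$. Hence $\mathrm E_{e,\mathbf x}[\chi u_e]\ge\beta\,\mathrm{TP}-\mathrm{FP}$. By Claim 1, $|p(N_e)-u_e|\le\eta$ everywhere. Together with (4) this yields
$$\mathrm E_{e,\mathbf x}[\chi\,p(N_e)]\ge2\eta.\tag{5}$$

We now bound the same quantity from above. For $1\le j\le d$,
$$\mathrm E_{e,\mathbf x}\big[\chi\,(N_e/k)^j\big]=k^{-j}\sum_{i_1,\dots,i_j}\frac{|E_{i_1}\cap\dots\cap E_{i_j}|}{m}\ \mathrm E[\chi\,r_{i_1}\cdots r_{i_j}] .$$
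Let $\theta=\eta\,9^{-d}$. The tuples with at most $\theta m$ common cut edges contribute, in absolute value, at most
$$\theta\,k^{-j}\,\mathrm E\big[(r_1+\dots+r_M)^j\big]\le\theta .$$
There are at most $M^d$ other tuples. By Claim 2, each contributes at most $2^{-Q}$ in absolute value, where
$$Q=\frac{\theta m}{4^{d+1}\Delta^2}=\frac{\eta m}{4\cdot36^d\Delta^2}.$$
Summing with the coefficients of $p$ gives
$$\mathrm E_{e,\mathbf x}[\chi\,p(N_e)]\le9^d\big(\theta+M^d2^{-Q}\big)=\eta+(9M)^d2^{-Q}.$$

Comparing with (5) and using $1/\eta\le2^d$, we obtain $2^Q\le(18M)^d\le(7ns)^{5Ld}$. Taking logarithms proves the lemma. $\square$

## 7 Conclusion

Small discrepancy makes a function hard to approximate by d-DNNFs, but it does not rule out accurate DNNFs of linear size. For constant ambiguity $k$ it gives exponential bounds for errors below $1/(2k)$, and for no error above. Sharing false positives is also a usable compilation technique, as the results on planar graphs show.

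Our lower bounds for approximation require a bound on the ambiguity, and Theorem 6 becomes trivial once $k$ exceeds a constant multiple of $\log^2n$. We have not settled whether some explicit function needs unrestricted DNNFs of size $2^{\Omega(n)}$ for constant weak error. Nor does our construction apply to the particular bilinear forms used by de Colnet and Mengel.

On the positive side, we do not know whether the factor $2^{O(1/\varepsilon)}$ in Theorem 4 is optimal. It would also be interesting to improve Theorem 5 to polynomial size for fixed $\varepsilon$ and polynomially bounded weights.

## Appendix: Proofs for Section 2

*Proof of Lemma 1.* Call a circuit *complete over $Y$* if every certificate of its output contains exactly one literal for each variable of $Y$, and no other literal.

First smooth the given DNNF. At each input of an OR-gate, conjoin $x\vee\neg x$ for every variable $x$ that occurs only below the other input. At the output, do the same for every missing variable. The result is complete over $X$ and has size at most $s'=s+3n+(2s+1)n\le7ns$. The function $N_D$ is unchanged.

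Now let $D$ be any circuit of size at most $s'$ that is complete over a set $Y$ with $|Y|\ge2$. Suppose that a gate $v$ occurs in a certificate of $D$. Replacing its subtree by another certificate of $v$ gives again a certificate of $D$. So all certificates of $v$ mention the same set $Y_v$ of variables, each once. If $Y_v\ne\emptyset$, then $v$ occurs at most once in any certificate of $D$.

Let $v_1,\dots,v_p$ be those gates $v$ occurring in certificates for which $|Y|/3\le|Y_v|\le2|Y|/3$. Every certificate contains one of them: descend from the root, always to a child with the most literals below it, until at most $2|Y|/3$ literals remain.

Obtain $D_i$ from $D$ by replacing $v_1,\dots,v_{i-1}$ with 0. Let $D_i'$ be the subcircuit of $D_i$ rooted at $v_i$. Obtain $D_i''$ from $D_i$ by replacing $v_i$ with 1, and then all remaining literals over $Y_{v_i}$ with 0. Since $D$ is complete, every certificate of $D_i''$ uses $v_i$ exactly once. Hence $D_i'$ is complete over $Y_{v_i}$ and $D_i''$ is complete over $Y\setminus Y_{v_i}$.

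The certificates of $D$ that contain $v_i$ but none of $v_1,\dots,v_{i-1}$ correspond bijectively to pairs of certificates of $D_i'$ and $D_i''$. Therefore
$$N_D=\sum_{i=1}^pN_{D_i'}\,N_{D_i''},\qquad p\le s'.\tag{6}$$

For a), apply (6) with $Y=X$. The support of each product is a balanced rectangle. The products take nonnegative integer values and sum to at most $k$, so at most $k$ of them are nonzero on any assignment.

For b), apply (6) recursively to every factor over more than $h$ variables. We claim that a circuit that is complete over $n'\ge h/3$ variables yields at most $(s')^{3n'/h-1}$ products. If $n'\le h$, there is one product. Otherwise, each term of (6) has factors over $n_1,n_2\ge h/3$ variables with $n_1+n_2=n'$. By induction each term yields at most $(s')^{3n'/h-2}$ products, and there are at most $s'$ terms. This proves the claim. The supports of the final products are $h$-boxes, and their overlap is bounded as in a). $\square$

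*Proof of Lemma 2.* Repeatedly choose an edge between $S$ and $T$, and discard all edges with an end equal or adjacent to one of its ends. Each step discards at most $2\Delta^2$ edges. We obtain an induced matching of $G$ with $\mu\ge q/(2\Delta^2)$ edges between $S$ and $T$.

Fix all variables outside this matching. Let $\mathbf y,\mathbf z\in\{0,1\}^\mu$ be the values of its ends in $S$ and in $T$. Then $f_G$ is the inner product $\mathbf y\cdot\mathbf z$ plus an affine function, and $r$ is a rectangle. So
$$(2f_G-1)\,r=\psi_1(\mathbf y)\,\psi_2(\mathbf z)\,(-1)^{\mathbf y\cdot\mathbf z}$$
for some functions with $|\psi_1|,|\psi_2|\le1$. The matrix $((-1)^{\mathbf y\cdot\mathbf z})$ has spectral norm $2^{\mu/2}$, so the mean of this expression has absolute value at most $2^{-\mu/2}$. Averaging over the fixed variables proves the lemma. $\square$

*Proof of Lemma 3.* Take a nice tree decomposition of width at most $w$ with $O(wn)$ nodes and empty root and leaf bags [Cygan et al., 2015]. Assign each edge to one node whose bag contains both its ends.

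For every node $z$, every assignment $\sigma$ to its bag and every $a\in A$, we build a gate over the variables that occur below $z$ but not in its bag. The gate tests whether, together with $\sigma$, the edges assigned to the subtree of $z$ sum to $a$. Let $a'$ be $a$ minus the contribution under $\sigma$ of the edges assigned to $z$ itself.

- At a leaf, the gate is the constant $[a'=0]$.
- At an introduce node, it is the child's gate for $a'$ and the restriction of $\sigma$.
- At a node that forgets $x$, it is $(\neg x\wedge g_0)\vee(x\wedge g_1)$, where $g_0,g_1$ are the child's gates for $a'$ and the two extensions of $\sigma$.
- At a join node, it is the disjunction, over all pairs with $a_1+a_2=a'$, of the conjunction of the children's gates for $(\sigma,a_1)$ and $(\sigma,a_2)$.

The output is the disjunction of the root gates for $a\in B$. All conjunctions are over disjoint sets of variables, and all disjunctions are over mutually exclusive cases. Each node contributes $O(2^w|A|^2)$ gates. $\square$
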